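# Cluster Consensus with Any Number of Clusters in Friedkin–Johnsen Models with Slanted Attention or Generic Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinate, Tripathy and Behera characterised the digraphs on which the Friedkin–Johnsen (FJ) model with $m$ stubborn agents forms exactly $m$ opinion clusters. We give necessary and sufficient conditions for any number of clusters in two settings, keeping their assumption that closed components without stubborn agents are aperiodic.

In the first setting, each weight $w_{ij}$ is multiplied by $\exp g(x_i,x_j)$ and renormalised. The score $g$ is rational and obeys a derivative bound that does not depend on the network. Suppose that $g$ is *slanted*, meaning that its derivative in the second argument is not identically zero on the diagonal. Then, for all weights and stubbornness values and almost all initial opinions, the clusters are exactly the classes of the coarsest *proportional partition* of the network. Without slant, and so for the classical model $g=0$, this criterion holds for up to $q+1$ clusters, where $q$ counts the stubborn agents and the closed components above. This contains the earlier theorem, and $q+1$ is sharp.

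In the second setting, the classical model is kept and each agent is given a visibility factor. For every weight matrix and almost all visibilities, a rank-one condition on incoming edges determines the clusters. Both partitions can be computed in $O(n(n+|\mathcal E|))$ arithmetic operations.

## I. Introduction

Online discussions often split into echo chambers, whose members share a view that the rest of the network does not hold. In multi-agent systems this outcome is called cluster consensus. A basic question is whether the chambers can be read off from the interaction network.

The FJ model [1] is a natural setting for this question. Agents average the opinions of their neighbours, and stubborn agents also remain attached to their initial opinions. In practice the weights are modulated by attention. A platform makes some users more visible than others, and a reader gives more weight to some opinions than to others. FJ models with opinion-dependent weights are studied in [2]–[4], and [4] uses renormalised exponential weights as we do.

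*Related Literature:* Convergence of the FJ model is characterised in [5], [6]. Conditions for cluster consensus on a restricted class of digraphs appear in [7]. Reference [8] introduces Locally Topologically Persuasive (LTP) agents, through which all influence on a group must pass, and shows that such a group agrees.

Our starting point is the main theorem of Shrinate, Tripathy and Behera [9, Theorem 2]. It says that $m$ stubborn agents produce $m$ clusters, for almost all initial opinions, exactly when the stubborn LTP agents and the agents they persuade cover the network. As $m$ is the least possible number of clusters, this is the extreme case. For a cluster without a stubborn agent, the criterion in [9, Theorem 1] requires inverting a matrix built from the rest of the network. A simpler rank-one condition on the incoming edges is shown there to be sufficient.

More is known if agreement must survive all perturbations. Two states of a Markov chain have equal reachability values for all transition probabilities on a given graph exactly when they almost surely visit a common state [10]. This is the LTP condition in another language; see [11] for labelled chains. In coupled cell networks, a pattern of equalities at a hyperbolic equilibrium that survives all admissible perturbations of the vector field is balanced [12]. These results do not determine the clusters for one given weight matrix and one given update rule.

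*Contributions:* Our results hold on arbitrary digraphs under the aperiodicity assumption of [9].

- *Formation of opinion clusters:* For every slanted rational score, all weights and almost all initial opinions, the clusters at every equilibrium form a proportional partition. The coarsest such partition is attained (Theorem 1).
- *Conditions for cluster consensus:* If the score also obeys a derivative bound, the opinions converge and the clusters are exactly this coarsest partition, whatever their number (Theorem 2). Without slant the criterion holds for up to $q+1$ clusters, which includes [9, Theorem 2].
- *The classical model:* For every weight matrix and almost all visibilities, the sufficient rank-one condition of [9], applied to individual outside agents, is also necessary for each cluster without an influential agent (Theorem 3).
- *Verification:* Both criteria can be checked within the operation count that [9] gives for the case of $m$ clusters.

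Proportional partitions are the weak bisimulations of Baier and Hermanns [13] for the associated absorbing chain. What is new is that they describe the clusters exactly. The proof combines Ax's transcendence theorem [14] with Doob's $h$-transform [15]. Ax's theorem has also been applied to attention networks, for interpolation, in [16]. Theorem 3 is related to the principle that low-rank blocks in the inverse of a matrix with generic diagonal come from low-rank cuts [17], [18]; we prove it directly.

**Organisation of the Paper:** Sec. II fixes notation and Sec. III describes the model. Sec. IV states the results, and Sec. V concludes. All proofs are in the Appendix.

## II. Notations and Preliminaries

**Notations:** We write $\mathbf 1$ for the all-ones vector and $J=[-1,1]$. Products, quotients and functions of vectors are taken entrywise, unless a transpose indicates a matrix product. "Null" and "almost all" refer to Lebesgue measure.

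A partition $\Gamma$ *refines* $\Pi$ if each class of $\Gamma$ lies in a class of $\Pi$. A vector is *$\Pi$-constant* if it is constant on each class of $\Pi$. The partition into the level sets of a vector $x$ is denoted by $\Pi(x)$.

**Graph Preliminaries:** The digraph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes and a row-stochastic weight matrix $W$, with $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. In that case $j$ is an *in-neighbour* of $i$. Put $w(i,D)=\sum_{j\in D}w_{ij}$. An *entry* of a set $C$ is a member of $C$ with an in-neighbour outside $C$. An *independent strongly connected component* (iSCC) is a strongly connected component without entries.

**Analytic Tools:** We use Sard's theorem, and the fact that the common zero set of finitely many real-analytic functions is a countable union of analytic submanifolds [19]. We also need the following result.

**Lemma 1** (Ax [14, Theorem 3]). *Let $\zeta_1,\dots,\zeta_r$ be germs of holomorphic functions at $0\in\mathbb C^q$, no non-trivial rational linear combination of which is constant. Let $\rho$ be the rank of their Jacobian over the field of meromorphic germs. Then*
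$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})\ge r+\rho .$$

## III. Cluster Consensus in the FJ Model

### A. FJ model with attention

A *score* is a real rational function $g(\xi,\eta)$ whose denominator has no zero on $J^2$. It measures the attention that a listener with opinion $\xi$ pays to the opinion $\eta$. Given stubbornness values $\beta_i\in[0,1]$ and $x(0)\in J^n$, the opinions evolve as
$$x_i(k+1)=\beta_ix_i(0)+(1-\beta_i)M_i(x(k)),\tag{1}$$
$$M_i(x)=\sum_jp_{ij}(x)x_j,\qquad p_{ij}(x)=\frac{w_{ij}e^{g(x_i,x_j)}}{\sum_lw_{il}e^{g(x_i,x_l)}}.$$
The choice $g=0$ is the classical FJ model. There the restriction to $J^n$ loses nothing, by scaling.

**Definition 1.** A score is *slanted* if $g_\eta(\xi,\xi)\neq0$ for some $\xi\in J$. It is *mild* if
$$\|g_\eta\|+\|g_{\xi\eta}\|+\|g_{\eta\eta}\|<\tfrac12 .\tag{2}$$
Subscripts denote partial derivatives, and $\|\cdot\|$ is the supremum norm on $J^2$.

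For $\theta>0$, the score $\theta\eta$ promotes one side, $\theta\xi\eta$ favours the listener's own side, and $\theta\eta^2$ promotes extreme opinions. All three are slanted for every $\theta\ne0$. They are mild for $|\theta|<1/2$, $1/4$ and $1/8$, respectively. The score $g=0$ is mild but not slanted.

Agent $i$ is *stubborn* if $\beta_i>0$. An iSCC is *oblivious* if it contains no stubborn agent. As in [6], [9], we assume the following throughout.

**Assumption 1.** Every oblivious iSCC is aperiodic.

Suppose there are $m$ stubborn agents and $u$ oblivious iSCCs. An *anchor* is either a singleton $\{s\}$ with $s$ stubborn, or an oblivious iSCC. There are $q=m+u$ anchors. Their union $\mathcal I$ is the set of *influential agents*, and all other agents are *followers*. Every follower can be reached from $\mathcal I$, because every node can be reached from some iSCC.

For a vector $b\in J^q$ of *anchor values*, define $F_b:J^n\to J^n$ by
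$$F_b(x)_i=\begin{cases}\beta_ib_{\{i\}}+(1-\beta_i)M_i(x),& i\text{ stubborn},\\ b_A,& i\text{ in an oblivious iSCC }A,\\ M_i(x),& i\text{ a follower}.\end{cases}$$
An *equilibrium for $b$* is a fixed point of $F_b$.

**Lemma 2.** *Let $g$ be any score.*

*(a) Each oblivious iSCC $A$ converges to a common opinion $b_A$. Together with $b_{\{s\}}=x_s(0)$, this defines a map $x(0)\mapsto b$ under which preimages of null sets are null.*

*(b) If $g$ is mild, there is exactly one equilibrium for each $b\in J^q$. Every solution of (1) converges to the equilibrium for its anchor values.*

For any score, continuity shows that the limit of a convergent solution is an equilibrium.

### B. Cluster consensus

**Definition 2.** System (1) achieves *cluster consensus with partition $\Pi$* if, for almost all $x(0)\in J^n$, the opinions converge to a vector $x^*$ with $\Pi(x^*)=\Pi$.

For $g=0$, [9, Theorem 2] decides when this happens with $|\Pi|=m$. Our aim is to identify $\Pi$ without prescribing its size.

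## IV. Conditions for Cluster Consensus

### A. Proportional partitions

For an anchor $A$, let $R_A$ consist of $A$ and the ends of all paths that start in $A$ and then visit only followers. The sets $R_A$ cover $\mathcal V$. Define the *chamber* of $A$ by
$$K_A=R_A\setminus\bigcup_{A'\ne A}R_{A'} .$$
A follower lies in $K_A$ exactly when every path to it from $\mathcal I$ meets $A$. To see this, consider the last influential agent on such a path. Thus $K_{\{s\}}=\{s\}\cup\mathcal N_s$, where $\mathcal N_s$ is the set persuaded by $s$ in the sense of [8], [9]. We allow $\mathcal N_s$ to be empty.

**Definition 3.** A partition $\Pi$ of $\mathcal V$ is *proportional* if the following hold.

- **(P1)** Each anchor lies in a single class, and distinct anchors lie in distinct classes. No follower is an entry of a class that contains an anchor.
- **(P2)** For each class $C$ without an anchor, the matrix $[w(i,D)]_{i\in C,\ D\in\Pi\setminus\{C\}}$ has rank one.

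It is *strongly proportional* if it satisfies (P1) and the following.

- **(P2′)** For each class $C$ without an anchor, the matrix $[w_{ij}]_{i\in C,\ j\notin C}$ has rank one.

Condition (P2) says that the entries of $C$ divide their outside weight among the other classes in the same proportions. Their total outside weights, and all weights inside $C$, are unrestricted. Summing columns shows that (P2′) implies (P2).

**Lemma 3.** *There is a proportional partition $\Pi^*$ that is refined by every proportional partition. Likewise, there is a coarsest strongly proportional partition $\Pi^\sharp$. Each chamber $K_A$ is a class of both. Both can be computed in $O(n(n+|\mathcal E|))$ arithmetic operations.*

These partitions depend only on $W$ and on which agents are stubborn.

**Example 1.** Let agents $1$ and $2$ have $\beta_i=1$. Let agents $3,\dots,10$ be non-stubborn and give equal weights to the following in-neighbours.

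| Agent | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| In-neighbours | 1 | 1, 2 | 1, 2 | 2, 3 | 4, 5 | 1, 4 | 2, 4 | 8, 9 |

The only agreement explained by an LTP agent is that of $1$ and $3$. The non-singleton classes of $\Pi^\sharp$ are $\{1,3\}$ and $\{4,5,7\}$. Those of $\Pi^*$ are $\{1,3\}$ and $\{4,5,6,7\}$.

### B. Formation of opinion clusters

The first result does not assume (2), so there may be several equilibria.

**Theorem 1.** *Fix any network, weights, stubbornness values and score $g$. There is a null set $\mathcal B\subset J^q$ for which the following hold.*

*(a) If $b\notin\mathcal B$ and $x$ is an equilibrium for $b$, then every chamber $K_A$ is a class of $\Pi(x)$.*

*(b) If, in addition, $g$ is slanted or $|\Pi(x)|\le q+1$, then $\Pi(x)$ is proportional.*

*(c) For every $b\in J^q$ and every proportional partition $\Gamma$, some equilibrium for $b$ is $\Gamma$-constant.*

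*In particular, if $g$ is slanted and $b\notin\mathcal B$, two agents agree at some equilibrium for $b$ if and only if they lie in the same class of $\Pi^*$.*

**Remark 1.** Neither $W$ nor $g$ is assumed generic. Only the $q$ anchor values vary, and $q$ may be $2$ while $n$ is arbitrarily large. The proof of (b) shows that an agreement which survives these few variations also survives an independent change in the visibility of every cluster.

### C. Conditions for cluster consensus

**Theorem 2.** *Fix any network satisfying Assumption 1, any weights and stubbornness values, and a mild score $g$. Let $\Pi$ be a partition of $\mathcal V$, and suppose that $g$ is slanted or $|\Pi|\le q+1$. Then (1) achieves cluster consensus with partition $\Pi$ if and only if $\Pi=\Pi^*$.*

*For every mild score, agents in the same class of $\Pi^*$ have the same final opinion for all initial opinions.*

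Thus all mild slanted scores produce the same clusters. The two smallest cases read as follows.

**Corollary 1.** *Let $g$ be any mild score, and let $C$ be the set of agents that lie in no chamber. Cluster consensus with fewer than $q$ clusters is impossible. It holds with $q$ clusters if and only if $C=\emptyset$. It holds with $q+1$ clusters if and only if $C\neq\emptyset$ and $[w(i,K_A)]_{i\in C,\,A}$ has rank one.*

In particular, there are $m$ clusters exactly when the sets $\{s\}\cup\mathcal N_s$ cover $\mathcal V$. For $g=0$ this is [9, Theorem 2].

**Example 2** (The role of the hypotheses).

1. *Slant cannot be dropped.* In Example 1 with $g=0$, agents $4$ and $10$ both converge to $(x_1(0)+x_2(0))/2$, although $\Pi^*$ separates them. The same holds for $g=-\theta(\xi-\eta)^2$ with $0<\theta<1/16$. This score is mild, and an agent midway between two equally weighted in-neighbours is still at equilibrium.

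2. *Rational cannot be replaced by analytic.* The function $g=-\log(5-\eta)$ satisfies both conditions of Definition 1. It gives $1/(5-M_i(x))=\sum_jw_{ij}/(5-x_j)$. Example 1 is therefore linear in the variables $1/(5-x_i)$, and agents $4$ and $10$ agree again.

3. *The bound $q+1$ is sharp for $g=0$.* Keep agents $1$ and $2$. Give followers $3,4,5,6$ the equally weighted in-neighbour sets $\{1\}$, $\{1,5\}$, $\{2,4\}$ and $\{1,2,3\}$. Then $x_4^*=x_6^*=(2x_1(0)+x_2(0))/3$. The $q+2$ clusters $\{1,3\},\{2\},\{4,6\},\{5\}$ violate (P2).

The classical model thus admits numerical coincidences. We now identify the clusters that are left when these are removed. For *visibilities* $a\in(0,\infty)^n$, define $W^a$ by
$$w^a_{ij}=\frac{w_{ij}a_j}{\sum_lw_{il}a_l}.$$
This only rescales rows and columns, so $W^a$ and $W$ have the same partition $\Pi^\sharp$.

**Theorem 3.** *Fix any network satisfying Assumption 1, and any weights and stubbornness values. For every $a$, the classical FJ model with weights $W^a$ achieves cluster consensus with some partition $\Pi_a$, and $\Pi^\sharp$ refines $\Pi_a$. Moreover:*

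*(a) $\Pi_a=\Pi^\sharp$ for all $a$ outside the zero set of a non-zero polynomial.*

*(b) If $\Pi_a\ne\Pi^\sharp$, there is an agent $l$ such that changing $a_l$ alone splits a class of $\Pi_a$, for all but finitely many new values of $a_l$.*

**Remark 2.** Taking $a=\mathbf 1$ gives a statement about every classical FJ network. Its clusters survive all small changes in the visibility of any one agent if and only if they form a strongly proportional partition.

If each agent weights its in-neighbours equally, both criteria are purely topological. For instance, (P2′) then says that all entries of $C$ have the same in-neighbours outside $C$.

### D. Time complexity of identifying the clusters

The following procedure adapts the partition refinement of [13]. The *profile* of an entry of a class is its row in (P2), normalised to have sum one.

- Find the sets $R_A$ by $q$ graph searches. Start from the partition consisting of the chambers and, if it is non-empty, the set of remaining agents.
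- While some class $C$ without an anchor has entries with different profiles, choose one of these profiles. Call a path in $C$ *marked* if it starts at an entry with that profile and contains no other entry of $C$. Paths of length zero are allowed. Let $C'$ be the set of ends of marked paths, and replace $C$ by $C'$ and $C\setminus C'$.

The output is $\Pi^*$. Using the rows in (P2′) instead gives $\Pi^\sharp$. The proof of Lemma 3 establishes correctness and the operation count. A faster randomised algorithm for weak bisimulation is given in [20].

### E. Discussion

The chambers in [9] each have a gatekeeper. By Theorem 2, under mild slanted attention the general mechanism is a shared mix of outside sources. A cluster without an anchor may have many entries, provided that they draw on the other clusters in the same proportions. Reaching the same average from different mixes, as agents $4$ and $10$ do in Example 1, fails for almost all initial opinions under any such score, however weak.

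## V. Conclusions

We have extended the characterisation of cluster consensus in [9] from $m$ clusters to any number. The extension holds for all weights when the score is mild and slanted, and for almost all visibilities in the classical model.

Three questions are not settled here. For fixed weights and a score without slant, we do not characterise partitions with more than $q+1$ classes. For scores that are not mild, we describe the equilibria but do not prove convergence. Finally, we give no lower bound on the distance between distinct clusters.

## Appendix

### Proof of Lemma 2

The numbers $p_{ij}(x)$, for $(j,i)\in\mathcal E$ and $x\in J^n$, have a common positive lower bound.

**(a)** Restrict $M$ and $W$ to an oblivious iSCC $A$, and put $\operatorname{osc}(x)=\max_{i,j}|x_i-x_j|$. By Assumption 1, the restricted $W$ is primitive. Hence products of a fixed, large enough number of the stochastic matrices $[p_{ij}(x)]$ have entries bounded below. It follows that $M^k(x)\to b_A(x)\mathbf 1$ uniformly on $J^A$.

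We claim that $b_A$ is analytic. In a complex neighbourhood of the segment $S=\{\xi\mathbf 1:\xi\in J\}$, the map $M$ is holomorphic and
$$M_i(x)-(Wx)_i=\sum_j(p_{ij}(x)-w_{ij})(x_j-x_i)=O(\operatorname{osc}(x)^2).$$
Choose $N$ such that $\operatorname{osc}(W^Nx)\le\operatorname{osc}(x)/4$ for all complex $x$. There are then $\delta,\kappa>0$ such that
$$\operatorname{osc}(M^N(x))\le\tfrac12\operatorname{osc}(x),\qquad\|M^N(x)-x\|_\infty\le\kappa\operatorname{osc}(x)$$
within distance $\delta$ of $S$. Iterates of $M^N$ that start within distance $\delta/(1+4\kappa)$ of $S$ therefore stay within distance $\delta$ and converge uniformly. Their limit is holomorphic. Some $M^k$ maps $J^A$ into this smaller neighbourhood, and $b_A=b_A\circ M^k$. This proves the claim.

Since $b_A(\xi\mathbf 1)=\xi$, the gradient of $b_A$ is non-zero almost everywhere. Different anchor values depend on disjoint sets of coordinates. So $x(0)\mapsto b$ is a submersion on an open set of full measure. In local coordinates, Fubini's theorem shows that preimages of null sets are null.

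**(b)** We use contraction in a state-dependent metric, as in [21]. Let $\varphi(t)=2-t^2$, so that $1\le\varphi\le2$ and $|\varphi'|\le2$ on $J$. Fix $i$ and write $p_j=p_{ij}(x)$, $\mu=M_i(x)$ and $\sigma^2=\sum_jp_j(x_j-\mu)^2$. Treating the listener's opinion $\xi=x_i$ as a separate variable gives
$$\frac{\partial\mu}{\partial x_j}=p_j\big[1+g_\eta(\xi,x_j)(x_j-\mu)\big]\ge p_j(1-2\|g_\eta\|)\ge0,$$
$$\frac{\partial\mu}{\partial\xi}=\sum_jp_j\,g_\xi(\xi,x_j)(x_j-\mu).$$
Since $\sum_jp_j(x_j-\mu)=0$, every Lipschitz function $f$ satisfies
$$\Big|\sum_jp_jf(x_j)(x_j-\mu)\Big|\le\operatorname{Lip}(f)\,\sigma^2 .$$
Apply this to $g_\eta(\xi,\cdot)\varphi$ and to $g_\xi(\xi,\cdot)$. As $\sum_jp_j\varphi(x_j)=\varphi(\mu)-\sigma^2$, condition (2) yields
$$\sum_j\Big|\frac{\partial M_i}{\partial x_j}\Big|\varphi(x_j)\le\varphi(\mu)-\sigma^2+2\big(\|g_\eta\|+\|g_{\eta\eta}\|+\|g_{\xi\eta}\|\big)\sigma^2\le\varphi(\mu).$$

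Let $T_{ij}(x)=|\partial F_b(x)_i/\partial x_j|\,\varphi(x_j)/\varphi(F_b(x)_i)$. The rows of $T$ have the following properties.

- A follower's row has sum at most $1$. Its entries at in-neighbours $j\ne i$ have a positive lower bound.
- Rows belonging to oblivious iSCCs vanish.
- A stubborn agent's row has sum at most $1-\beta_i/2$, because concavity gives $\varphi(F_b(x)_i)\ge\beta_i+(1-\beta_i)\varphi(\mu)$.

Choose $c\in(0,1)$ below this lower bound and below $\beta_i/2$ for all stubborn $i$. By induction on $\ell$, an agent at distance $\ell$ from $\mathcal I$ has row sum at most $1-c^{\ell+1}$ in any product of more than $\ell$ such matrices.

Now use the metric $\max_i|\int_{x_i}^{x_i'}dt/\varphi(t)|$ on $J^n$. By the chain rule, $F_b$ is non-expansive and $F_b^n$ contracts by the factor $1-c^n$. Hence $F_b$ has a unique fixed point. By (a), a solution of (1) satisfies $x(k+1)=F_b(x(k))+o(1)$. Its distance $\delta_k$ from the fixed point therefore obeys $\delta_{k+n}\le(1-c^n)\delta_k+o(1)$, and tends to zero. ∎

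### Proof of Lemma 3

Let $\Gamma$ be any proportional partition. We show that $\Gamma$ refines every partition produced in Sec. IV-D. We use two facts about a class $B\in\Gamma$ without an anchor.

- **(F1)** Each member of $B$ ends a path in $B$ that starts at an entry of $B$ and contains no other entry. This holds because the member can be reached from $\mathcal I$.
- **(F2)** If an edge enters $B$ from another class $B'$, then every entry of $B$ has an in-neighbour in $B'$. This follows from (P2).

*Initial partition.* It suffices to show that each $R_A$ is a union of classes of $\Gamma$. By (P1), the class containing an anchor $A'$ lies in $K_{A'}$.

Let $B$ be a class without an anchor that meets $R_A$. We use induction on the least length of a path, as in the definition of $R_A$, that ends in $B$. The last edge of a shortest such path comes from a different class $B'$, and $B'\subseteq R_A$ by induction. Then (F1) and (F2) give $B\subseteq R_A$.

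*Splitting step.* Suppose that $\Gamma$ refines the current partition, and let $B\in\Gamma$ lie in the class $C$ being split. By (P2), one of two cases holds:

1. no member of $B$ is an entry of $C$;
2. all entries of $B$ are entries of $C$, with a common profile.

Suppose that $B$ meets $C'$. We use induction on the least length of a marked path ending in $B$. If the length is zero, case 2 holds with the chosen profile, and (F1) gives $B\subseteq C'$.

Otherwise, the last edge comes from a different class $B'$, and $B'\subseteq C'$ by induction. The end of the path is an entry of $B$ but not of $C$, so case 1 holds. Now (F1) and (F2) give $B\subseteq C'$.

*Termination.* An in-neighbour of a follower in $K_A$ lies in $K_A$, so (P1) holds throughout. Condition (P2) holds on termination. The output is therefore proportional and is refined by every $\Gamma$.

Each split produces two non-empty sets, so there are fewer than $n$ splits. Each round, like each initial search, takes $O(n+|\mathcal E|)$ operations. The same proof applies with (P2′) in place of (P2). ∎

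### Three auxiliary lemmas

For $Z\in\mathbb R^{n\times n}$ and $v\in\mathbb R^q$, let $H(Z)v$ be the unique vector $x$ that equals $v_A$ on each anchor $A$ and satisfies
$$\sum_jw_{ij}e^{Z_{ij}}(x_j-x_i)=0\quad\text{for every follower }i.\tag{3}$$
Thus $H(Z)$ is the $n\times q$ matrix of absorption probabilities of a Markov chain stopped on $\mathcal I$. It is row-stochastic, it is rational in the numbers $e^{Z_{ij}}$, and it is unchanged when a constant is added to a row of $Z$.

We have $H(Z)_{iA}>0$ exactly when $i\in R_A$. Writing $\mathbf e_A$ for a unit row vector, we obtain
$$\text{row }i\text{ of }H(Z)\text{ equals }\mathbf e_A\iff i\in K_A .\tag{4}$$

Put $G(x)=[g(x_i,x_j)]_{i,j}$. Every equilibrium satisfies $x=H(G(x))v$, where $v$ lists the values of $x$ on the anchors.

At an equilibrium, the weights and the opinions depend on each other. The first lemma allows us to vary them separately.

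**Lemma 4.** *There is a null set $\mathcal B\subset J^q$ with the following property. Let $x^\circ$ be an equilibrium for some $b\notin\mathcal B$, and put $Z^\circ=G(x^\circ)$. Then there is a linear subspace $L\subseteq\mathbb R^{n\times n}$ such that, for all $Z\in Z^\circ+L$ and $v\in J^q$:*

*(i) $H(Z)v$ is $\Pi(x^\circ)$-constant;*

*(ii) $G(H(Z)v)\in Z^\circ+L$.*

*Proof. Step 1: an analytic family.* Choose an open interval $J'\supset J$ such that the denominator of $g$ has no zero on $J'\times J'$. For each partition $\Pi$, let $X_\Pi$ be the set of $\Pi$-constant $x\in(J')^n$ that are constant on each anchor and satisfy $x_i=M_i(x)$ at all followers. Write each $X_\Pi$ as a countable union of analytic submanifolds.

The anchor values of an equilibrium are given by an analytic map $\Phi$ on $(J')^n$. For stubborn $s$, put
$$\Phi_{\{s\}}(x)=\frac{x_s-(1-\beta_s)M_s(x)}{\beta_s}.$$
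For an oblivious iSCC $A$, let $\Phi_A(x)$ be the opinion of one fixed member.

Let $\mathcal B$ consist of the values in $J^q$ that $\Phi$ takes at points where its restriction to one of these submanifolds has rank less than $q$. By Sard's theorem, $\mathcal B$ is null.

If $b\notin\mathcal B$, then $x^\circ$ lies on a submanifold of $X_{\Pi(x^\circ)}$ of dimension at least $q$. So there is an analytic immersion $t\mapsto x(t)$ of a ball in $\mathbb R^q$ into $X_{\Pi(x^\circ)}$ that sends $0$ to $x^\circ$. Let $v(t)$ list the values of $x(t)$ on the anchors.

*Step 2: a rational parametrisation.* The functions $g(x_i(t),x_j(t))-Z^\circ_{ij}$ generate a free abelian group of finite rank under addition. Let $\zeta_1,\dots,\zeta_r$ be a basis, where possibly $r=0$. These functions vanish at $0$, so they satisfy the hypothesis of Lemma 1. There are integer matrices $N_1,\dots,N_r$ with
$$G(x(t))=Z^\circ+\sum_k\zeta_k(t)N_k .$$
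Let $L$ be the real span of the $N_k$. For $Y\in(0,\infty)^r$, put
$$Q(Y)=H\Big(Z^\circ+\sum_k(\log Y_k)N_k\Big).$$
Because the $N_k$ are integer matrices, $Q$ is rational in $Y$, with a denominator that has no zero on $(0,\infty)^r$. With $y_k=e^{\zeta_k}$, we have $x(t)=Q(y(t))v(t)$.

*Step 3: algebraic independence.* Consider the field of germs
$$\mathbb K=\mathbb C(y_1,\dots,y_r,v_1,\dots,v_q).$$
It contains every $x_i$. Since $g$ is rational, it also contains every $\zeta_k$. By Lemma 1, its subfield $\mathbb C(\zeta,y)$ has transcendence degree at least $r+\rho$.

The differentials of elements of this subfield span a space of dimension $\rho$ over the meromorphic germs. The $dx_i$ span the whole $q$-dimensional space, because $x(t)$ is an immersion. We can therefore adjoin $q-\rho$ of the $x_i$, one at a time, so that each enlarges the span.

Each adjoined element is transcendental over the preceding field. Indeed, differentiating the minimal polynomial of an algebraic element places its differential in the existing span. Hence $\operatorname{trdeg}_{\mathbb C}\mathbb K\ge r+q$. The $r+q$ generators of $\mathbb K$ are thus algebraically independent.

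*Step 4: conclusion.* Let $i,j$ lie in one class of $\Pi(x^\circ)$, and let $\Lambda$ be a linear functional that vanishes on $L$. On $(0,\infty)^r\times(J')^q$, the functions
$$(Q(Y)V)_i-(Q(Y)V)_j\qquad\text{and}\qquad\Lambda\big(G(Q(Y)V)-Z^\circ\big)$$
are rational in $(Y,V)$. Their denominators do not vanish there, since $Q(Y)$ is stochastic. Both functions vanish at $(y(t),v(t))$ for all $t$. By Step 3, they vanish identically. This proves (i) and (ii). ∎

The matrix $\mathbf 1z^T$ has $(i,j)$ entry $z_j$. Adding it to $Z$ multiplies the visibility of agent $j$ by $e^{z_j}$. The next lemma is the only place where slant is used.

**Lemma 5.** *In the setting of Lemma 4, suppose that $g$ is slanted. Let $v^\circ$ list the values of $x^\circ$ on the anchors. Then $H(Z^\circ+\mathbf 1z^T)v^\circ$ is $\Pi(x^\circ)$-constant for every $\Pi(x^\circ)$-constant $z$.*

*Proof.* Write $H^\circ(z)=H(Z^\circ+\mathbf 1z^T)$, and define the subspace
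$$\mathcal Z=\{z\in\mathbb R^n:\ \mathbf 1z^T+c\mathbf 1^T\in L\text{ for some }c\in\mathbb R^n\}.$$
For $z\in\mathcal Z$, we have $H^\circ(z)=H(Z)$ for some $Z\in Z^\circ+L$. By Lemma 4(i), it suffices to show that $\mathcal Z$ contains all $\Pi(x^\circ)$-constant vectors.

We first show that
$$z\in\mathcal Z,\ v\in\mathbb R^q\quad\Longrightarrow\quad H^\circ(z)v\in\mathcal Z.\tag{5}$$
Put $h=H^\circ(z)v$, and choose $\xi\in(-1,1)$ with $g_\eta(\xi,\xi)\ne0$. Lemma 4(ii), applied to $\xi\mathbf 1+\varepsilon v$, gives $G(\xi\mathbf 1+\varepsilon h)\in Z^\circ+L$ for small $\varepsilon$. Differentiating at $\varepsilon=0$ yields
$$g_\xi(\xi,\xi)\,h\mathbf 1^T+g_\eta(\xi,\xi)\,\mathbf 1h^T\in L .$$
Hence $h\in\mathcal Z$, which proves (5).

Next we apply Doob's $h$-transform. For small real $\tau$, let $z(\tau)=\log(\mathbf 1+\tau x^\circ)$. For each follower $i$,
$$\sum_jw_{ij}e^{Z^\circ_{ij}}(1+\tau x^\circ_j)\Big(\frac{x^\circ_j}{1+\tau x^\circ_j}-\frac{x^\circ_i}{1+\tau x^\circ_i}\Big)=\frac{\sum_jw_{ij}e^{Z^\circ_{ij}}(x^\circ_j-x^\circ_i)}{1+\tau x^\circ_i}=0 .$$
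Since $z'(\tau)=x^\circ/(\mathbf 1+\tau x^\circ)$, this says that $z(\tau)$ solves
$$z'=H^\circ(z)\,\frac{v^\circ}{\mathbf 1+\tau v^\circ},\qquad z(0)=0 .$$
The right-hand side is smooth, and by (5) it maps $\mathcal Z$ into $\mathcal Z$. So this initial value problem has a local solution inside $\mathcal Z$. By uniqueness, $z(\tau)\in\mathcal Z$ for small $\tau$.

The Taylor coefficients of $z(\tau)$ then lie in $\mathcal Z$. Hence so do all entrywise powers $(x^\circ)^k$ with $k\ge1$. Also $\mathbf 1=H^\circ(0)\mathbf 1\in\mathcal Z$ by (5). By Lagrange interpolation, these vectors span the $\Pi(x^\circ)$-constant vectors. ∎

The last lemma turns insensitivity to visibility into a rank condition.

**Lemma 6.** *Let $Z^\circ$ and $v^\circ$ be arbitrary, and put $x^\circ=H(Z^\circ)v^\circ$ and $\Pi=\Pi(x^\circ)$. Let $P=[p_{ij}]$ be the row normalisation of $[w_{ij}e^{Z^\circ_{ij}}]$, and put $p(i,D)=\sum_{j\in D}p_{ij}$. Let $\Sigma$ refine $\Pi$. Suppose that*
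$$\dot x[z]=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}H(Z^\circ+\varepsilon\mathbf 1z^T)v^\circ$$
*is $\Pi$-constant for every $\Sigma$-constant $z$. Then, for each class $C\in\Pi$ without an anchor, the matrix $[p(i,D)]_{i\in C,\ D\in\Sigma,\ D\cap C=\emptyset}$ has rank one.*

*Proof.* Let $\Delta=P-I$. Subtract the common value on $C$ from $x^\circ$ to obtain a vector $d$ that vanishes exactly on $C$. The vector $\dot x=\dot x[z]$ vanishes on $\mathcal I$. Differentiating (3) gives $(\Delta\dot x)_i+\sum_jp_{ij}z_j(d_j-d_i)=0$ at every follower. Equivalently,
$$\big(\Delta(\dot x+zd)\big)_i=d_i\,(\Delta z)_i\quad\text{for every follower }i.\tag{6}$$

Call a class of $\Sigma$ *free* if it is disjoint from $\mathcal I$. In each free class $D$, choose an agent $i_D$ at least distance from $\mathcal I$. We use the following fact.

**(D)** Let $\mathcal D$ be a family of free classes. There is a unique $\Sigma$-constant vector $f$ with prescribed values on the classes outside $\mathcal D$ and prescribed numbers $(\Delta f)_{i_D}$ for $D\in\mathcal D$.

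To see this, consider the chain on $\Sigma$ with transition probabilities $p(i_D,D')$. From each $D\in\mathcal D$, it moves with positive probability to a class closer to $\mathcal I$. It therefore leaves $\mathcal D$ almost surely, and the linear system in (D) is non-singular.

Prescribe arbitrary values $f_D$ on the classes of $\Sigma$ outside $C$. By (D), extend them to a $\Sigma$-constant $f$ with $(\Delta f)_{i_D}=0$ for all $D\subseteq C$. By (D) again, choose a $\Sigma$-constant $z$ such that:

- $z=f/d$ on the classes that are not free;
- $(\Delta z)_{i_D}=(\Delta f)_{i_D}/d_{i_D}$ for the free classes $D$ outside $C$;
- $(\Delta z)_{i_D}=0$ for $D\subseteq C$.

By hypothesis, $\dot x$ is $\Pi$-constant, and so it vanishes on every class that is not free. Thus $\dot x+zd$ is $\Sigma$-constant and equals $f$ on those classes. By (6), $\Delta(\dot x+zd)$ and $\Delta f$ agree at every $i_D$. Uniqueness in (D) gives $\dot x+zd=f$.

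On $C$ we have $d=0$. Hence $f=\dot x$ is constant on $C$, and (6) gives $(\Delta f)_i=0$ for *every* $i\in C$. The constant depends linearly on the prescribed values, so it equals $\sum_D\lambda_Df_D$ for fixed coefficients $\lambda_D$. Therefore
$$\sum_Dp(i,D)f_D=p(i,\mathcal V\setminus C)\sum_D\lambda_Df_D\qquad(i\in C),$$
where both sums run over the classes outside $C$.

As the $f_D$ are arbitrary, $p(i,D)=p(i,\mathcal V\setminus C)\lambda_D$. The matrix is non-zero because $C$ can be reached from $\mathcal I$, so it has rank one. ∎

### Proof of Theorem 1

Take $\mathcal B$ from Lemma 4. Let $x^\circ$ be an equilibrium for $b\notin\mathcal B$, and put $\Pi=\Pi(x^\circ)$ and $Z^\circ=G(x^\circ)$.

**(a)** By Lemma 4(i), agents in one class of $\Pi$ have equal rows in $H(Z^\circ)$. The converse follows from $x^\circ=H(Z^\circ)v^\circ$. By (4), each $K_A$ is a class of $\Pi$. In particular, $\Pi$ satisfies (P1).

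**(b)** Let $C$ be a class without an anchor, and let $P$ be as in Lemma 6. For $i\in C$ and $D\in\Pi$,
$$p(i,D)=\frac{w(i,D)\,e^{g(x^\circ_C,x^\circ_D)}}{\sum_lw_{il}e^{Z^\circ_{il}}},$$
where $x^\circ_D$ is the common value on $D$. So the matrices $[p(i,D)]$ and $[w(i,D)]$, with $i\in C$ and $D\ne C$, differ by positive row and column factors. It suffices to show that the first has rank one.

If $g$ is slanted, Lemma 5 supplies the hypothesis of Lemma 6 with $\Sigma=\Pi$, and we are done.

If $|\Pi|\le q+1$, then $C$ is the only class that is not a chamber. Let $\lambda$ be the common row of $H(Z^\circ)$ on $C$. By (3) and (4), $\sum_Ap(i,K_A)(\mathbf e_A-\lambda)=0$ for $i\in C$. Thus $p(i,K_A)=p(i,\mathcal V\setminus C)\lambda_A$, and this non-zero matrix has rank one.

**(c)** Choose one representative in each class of $\Gamma$. Take a member of the anchor if the class has one, and an entry otherwise. Map a $\Gamma$-constant $x\in J^n$ to the $\Gamma$-constant vector that agrees with $F_b(x)$ at the representatives. This is a continuous self-map of a cube, so it has a fixed point $x$ by Brouwer's theorem.

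The equilibrium equations hold on $\mathcal I$ by construction. For a follower $i$ in a class $C$, the equation $x_i=M_i(x)$ reads
$$\sum_{D\in\Gamma\setminus\{C\}}w(i,D)\,e^{g(x_C,x_D)}(x_D-x_C)=0 .$$
If $C$ contains an anchor, every term vanishes by (P1). Otherwise, by (P2), this equation is a multiple of the equation of the representative. Hence $x$ is an equilibrium.

The final assertion follows from (b), from (c) with $\Gamma=\Pi^*$, and from Lemma 3. ∎

### Proof of Theorem 2 and Corollary 1

By Lemma 2(b), every solution converges to the unique equilibrium $x^*$ for its anchor values. By Theorem 1(c), $\Pi^*$ refines $\Pi(x^*)$ for all initial opinions. Consequently, $\Pi(x^*)=\Pi^*$ whenever $\Pi(x^*)$ is proportional. By Lemma 2(a), $b\notin\mathcal B$ for almost all initial opinions.

**(Sufficiency)** Let $\Pi=\Pi^*$. Then either $g$ is slanted, or $|\Pi(x^*)|\le|\Pi^*|\le q+1$. Theorem 1(b) gives $\Pi(x^*)=\Pi^*$ almost everywhere.

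**(Necessity)** Suppose that $\Pi(x^*)=\Pi$ almost everywhere. Theorem 1(b) shows that $\Pi$ is proportional, so $\Pi=\Pi^*$.

For the corollary, Theorem 1(a) excludes fewer than $q$ clusters. The chambers are $q$ classes of $\Pi^*$. Hence $|\Pi^*|=q$ exactly when they cover $\mathcal V$. Likewise, $|\Pi^*|=q+1$ exactly when the remaining agents form a non-empty class that satisfies (P2). Now apply Theorem 2. ∎

### Proof of Theorem 3

The absorption matrix for the weights $W^a$ is $H_a=H(\mathbf 1(\log a)^T)$, which is rational in $a$. Let $\Pi_a$ group the agents that have equal rows in $H_a$. It satisfies (P1) by (4).

Apply Lemma 2 and the proof of Theorem 1(a) to $W^a$ with $g=0$. They show that the model achieves cluster consensus with partition $\Pi_a$. The partition $\Pi^\sharp$ is strongly proportional for $W^a$, and hence proportional. By Theorem 1(c) and uniqueness of the equilibrium, it refines $\Pi_a$.

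**(b)** If $\Pi_a\ne\Pi^\sharp$, then $\Pi_a$ violates (P2′), since $\Pi^\sharp$ is the coarsest strongly proportional partition. Choose $v^\circ$ outside finitely many hyperplanes, so that $\Pi(H_av^\circ)=\Pi_a$.

Apply Lemma 6 with $Z^\circ=\mathbf 1(\log a)^T$ and with $\Sigma$ the partition into singletons. Its conclusion fails, so $\dot x[z]$ is not $\Pi_a$-constant for some $z$. As $\dot x[z]$ is linear in $z$, we may take $z$ to be the unit vector of some agent $l$.

Thus two agents in one class of $\Pi_a$ have rows whose difference is a non-constant rational function of $a_l$. This difference vanishes for only finitely many values of $a_l$.

**(a)** For each pair of rows of $H_a$ that are not identical as functions of $a$, take the numerator of one non-zero component of their difference. The product of these numerators is a non-zero polynomial. Outside its zero set, rows that are equal at $a$ are equal for all visibilities. The conclusion of (b) is then impossible, so $\Pi_a=\Pi^\sharp$. ∎
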